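# On the Optimal Stability of Sum and Mean Aggregation in Neural Networks for Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Sets network encodes each element of a multiset, averages the encodings, and decodes the average. This representation can be injective, but it is never bi-Lipschitz with respect to the earth mover's distance (EMD). Here we determine how close to bi-Lipschitz it can be, for multisets of $n$ points in the unit ball of $\mathbb R^d$. To approximate every 1-Lipschitz function to a small error $\varepsilon$, it is necessary and sufficient that the product of the Lipschitz constants of encoder and decoder be of order $\sqrt{n\min\{d,\log n\}\log(1/\varepsilon)}$. The implied constants are universal, and multiscale random Fourier features attain this order for polynomially small $\varepsilon$. We then quantify the effect of the latent width $m$. In particular, the best worst-case lower Hölder exponent of a Lipschitz encoder is $1+\Theta(nd/m)$ for $m\ge 3nd$. Finally, we characterize the lower moduli that are attainable at infinite width.

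## 1 Introduction

Point clouds, bags of word vectors and the neighborhoods of a graph are all multisets of vectors. The standard model for such data applies an encoder to every element, takes the sum or the mean, and passes the result to a decoder (Zaheer et al., 2017). For $n$ points in $\mathbb R^d$, latent width $2nd+1$ makes the aggregated vector injective, and hence the model universal (Amir et al., 2023).

Injectivity says little about how sensitive the decoder must be. One direction of stability is simple: the EMD-Lipschitz constant of the network is at most the product of the constants of its encoder and decoder (Nikolentzos and Skianis, 2026). The reverse direction fails, because the aggregated vector is never a bi-Lipschitz function of the multiset (Amir et al., 2023). Davidson and Dym (2025) measured this failure for particular random encoders. For ReLU features they obtained a lower Hölder exponent of $3/2$, in expectation over the parameters. Other work replaces the sum by sorting (Balan et al., 2025; Amir and Dym, 2025). These results leave open how stable sum aggregation can be with the *best* encoder, and how much width that stability requires.

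In this paper, we answer the first question up to universal constants and give nearly matching bounds for the second. Table 1 summarizes the results. The upper bounds rest on a new inequality that controls the EMD between sparse measures by a Hilbert norm. The lower bounds hold for all encoders and decoders, regardless of depth or activation function.

**Table 1.** Main results, with $\kappa=\min\{d,\log_2 n\}$ and $L=\log(1/\varepsilon)$. Parameter ranges are given in Section 3.

| Quantity | Necessary | Sufficient |
|---|---|---|
| Lipschitz bound, any width | $c\sqrt{n\kappa L}$ | $C\sqrt{n\kappa L}$ |
| Lipschitz bound, width $m$ | $c\sqrt{nL}\max\{\sqrt\kappa,\varepsilon^{-cnd/m}\}$ | $C\sqrt{n\kappa L}\,(n/\varepsilon)^{12nd/m}$ |
| Hölder exponent, width $m$ | $\alpha\ge1+\lfloor n/2\rfloor d/m$ | $\alpha>1+nd/(m-2nd)$ |
| Modulus $s\,a(s)$, infinite width | $\int_0^1a(s)^2\,ds/s<\infty$ | the same condition |

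## 2 Preliminaries

### 2.1 Notation

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. For $n\ge2$, let $\mathcal S_n$ be the set of multisets of exactly $n$ elements of $\mathbb B$. We write $\uplus$ for multiset union and set $\kappa=\min\{d,\log_2n\}$. All norms are Euclidean or Hilbert norms. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences.

### 2.2 Earth Mover's Distance

For multisets $X$ and $Y$ with elements $x_1,\dots,x_n$ and $y_1,\dots,y_n$, let $\mu_{X,Y}=\frac1n\sum_i(\delta_{x_i}-\delta_{y_i})$. Then

$$d_{\rm EMD}(X,Y)=\min_{\pi}\frac1n\sum_{i=1}^n\|x_i-y_{\pi(i)}\|=\sup_{\mathrm{Lip}(f)\le1}\int f\,d\mu_{X,Y},\tag{1}$$

where $\pi$ ranges over permutations and the second equality is Kantorovich–Rubinstein duality. Common elements cancel in $\mu_{X,Y}$. To *pad* two smaller multisets of equal size means to add the same elements to both until they have $n$ elements.

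### 2.3 Neural Networks for Sets

An *encoder* is a Lipschitz map $\varphi$ from $\mathbb B$ to a Hilbert space $H$. It has *width* $m$ if $H=\mathbb R^m$. We define

$$F_\varphi(X)=\frac1n\sum_{x\in X}\varphi(x),\qquad \Delta_\varphi(X,Y)=\|F_\varphi(X)-F_\varphi(Y)\|.$$

A *network* is a function $\rho\circ F_\varphi$ with a Lipschitz decoder $\rho:H\to\mathbb R$. We use throughout that $\Delta_\varphi\le\mathrm{Lip}(\varphi)\,d_{\rm EMD}$. The network is therefore Lipschitz with constant at most $\mathrm{Lip}(\rho)\mathrm{Lip}(\varphi)$ (Nikolentzos and Skianis, 2026). We call this product its *Lipschitz bound*. The same product controls the effect of noise or rounding in the aggregated vector once the encoder is normalized.

Since $n$ is fixed, all statements transfer to sum aggregation by multiplying both $F_\varphi$ and $d_{\rm EMD}$ by $n$.

**Definition 2.1.** Let

$$\Lambda_m(\varepsilon)=\sup_f\ \inf\Big\{\mathrm{Lip}(\rho)\mathrm{Lip}(\varphi):\ \varphi\text{ has width }m,\ \sup_{\mathcal S_n}|\rho\circ F_\varphi-f|\le\varepsilon\Big\},$$

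where $f$ ranges over the 1-Lipschitz functions on $(\mathcal S_n,d_{\rm EMD})$. Let $\Lambda_\infty(\varepsilon)=\inf_m\Lambda_m(\varepsilon)$.

The encoder in this definition may depend on the target. Even so, the problem reduces to a property of a single encoder.

**Definition 2.2.** An encoder is *$(\Lambda,\varepsilon)$-faithful on $\mathcal S_n$* if it is 1-Lipschitz and $d_{\rm EMD}(X,Y)\le\Lambda\,\Delta_\varphi(X,Y)+\varepsilon$ for all $X,Y\in\mathcal S_n$.

**Proposition 2.3** (Proof in Appendix B.1).

1. If $\varphi$ is $(\Lambda,\varepsilon)$-faithful on $\mathcal S_n$, then every 1-Lipschitz function is uniformly within $\varepsilon$ of some $\rho\circ F_\varphi$ with $\mathrm{Lip}(\rho)\le\Lambda$.
2. There is a 1-Lipschitz function $f^*$ on $\mathcal S_n$ with the following property. If a network with latent space $H$ and Lipschitz bound $\Lambda$ is uniformly within $\varepsilon$ of $f^*$, then some encoder into $H$ is $(\Lambda,24\varepsilon)$-faithful on $\mathcal S_{\lfloor n/2\rfloor}$.

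## 3 Optimal Stability of Neural Networks for Sets

### 3.1 The Optimal Lipschitz Bound

We first place no restriction on the width. The lower bounds assume that

$$\varepsilon\le c\,n^{-4/d}\kappa^{-3}\tag{2}$$

for a sufficiently small universal constant $c$. A bound of the form $\varepsilon\le c'n^{-4}$ suffices in every dimension. When $d\ge\log_2n$, a bound of the form $\varepsilon\le c'/\log^3n$ suffices.

**Theorem 3.1** (Proof in Appendix B.2). Let $0<\varepsilon\le1/2$.

1. $\Lambda_\infty(\varepsilon)\le C\sqrt{n\kappa\log(1/\varepsilon)}$, and one encoder serves all targets.
2. If $n\ge8$ and (2) holds, then $\Lambda_\infty(\varepsilon)\ge c\sqrt{n\kappa\log(1/\varepsilon)}$. This also holds for infinite-dimensional encoders.

Each factor has its own cause. Separate local changes add up linearly in EMD, but only in root mean square in the latent space, which costs $\sqrt n$. Distant multisets can agree on all low-degree statistics, which costs $\sqrt\kappa$. Finally, a Lipschitz encoder has a bounded amount of nonlinearity to distribute over $\log(1/\varepsilon)$ scales.

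The encoder can be taken to be a single sinusoidal layer. Let $\gamma\sim N(0,I_d)$ and define

$$Q_{X,Y}(t)=\mathbb E\Big|\int e^{it\langle\gamma,x\rangle}\,d\mu_{X,Y}(x)\Big|^2.$$

This is the squared maximum mean discrepancy for the Gaussian kernel of bandwidth $1/t$.

**Proposition 3.2** (Proof in Appendix B.3).

1. There is a universal $C_1\ge1$ such that, for all $X,Y\in\mathcal S_n$,
$$d_{\rm EMD}(X,Y)^2\le C_1n\kappa\int_0^\infty Q_{X,Y}(t)\min\{1,t^2\}\frac{dt}{t^3}.$$
2. Let $0<\varepsilon\le1/2$, $T=4\sqrt{C_1n\kappa}/\varepsilon$ and $M\ge Cn^3d\kappa^2\log^3(n/\varepsilon)$. Independently draw $\gamma_i\sim N(0,I_d)$ and $t_i\in(0,T]$ with density proportional to $\min\{t,1/t\}$. With probability at least $0.8$, the encoder
$$\varphi(x)=\frac1{2\sqrt M}\Big(\frac{\cos(t_i\langle\gamma_i,x\rangle)}{t_i},\ \frac{\sin(t_i\langle\gamma_i,x\rangle)}{t_i}\Big)_{i=1}^M$$
is $\big(C\sqrt{n\kappa\log(n/\varepsilon)},\varepsilon\big)$-faithful on $\mathcal S_n$.

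Neither part assumes that the points of a multiset are separated from each other.

### 3.2 Networks of Bounded Width

We next ask how the Lipschitz bound grows as the width decreases.

**Theorem 3.3** (Proof in Appendix B.4). Let $0<\varepsilon\le1/2$.

1. If $m\ge6nd$, then $\Lambda_m(\varepsilon)\le C\sqrt{n\kappa\log(1/\varepsilon)}\,(n/\varepsilon)^{12nd/m}$.
2. If $n\ge8$ and (2) holds, then $\Lambda_m(\varepsilon)\ge c\sqrt{n\log(1/\varepsilon)}\;\varepsilon^{-cnd/m}$ for every $m$.

For fixed $d$, $n\ge8$, $m\ge6nd$ and $\varepsilon\le cn^{-4}$, the two parts give

$$\Lambda_m(\varepsilon)=\Theta\big(\sqrt{n\log(1/\varepsilon)}\big)\cdot\varepsilon^{-\Theta(n/m)}.$$

In this regime, width $\Theta(n\log(1/\varepsilon))$ is necessary and sufficient for a Lipschitz bound of optimal order. Stability thus needs a factor $\log(1/\varepsilon)$ more width than injectivity.

### 3.3 Stability at All Scales

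So far the encoder has depended on $\varepsilon$. We now require one encoder to separate all pairs of multisets. Let $\alpha_m$ be the infimum of the exponents $\alpha>0$ for which some encoder of width $m$ satisfies $\Delta_\varphi\ge\beta\,d_{\rm EMD}^{\,\alpha}$ on $\mathcal S_n$ with some $\beta>0$.

**Theorem 3.4** (Proof in Appendix B.5). Let $n\ge2$.

1. For every $m>2nd$,
$$1+\frac{\lfloor n/2\rfloor d}{m}\ \le\ \alpha_m\ \le\ 1+\frac{nd}{m-2nd}.$$
2. Let $a:(0,2]\to(0,\infty)$ be nondecreasing. Some encoder into a Hilbert space satisfies $\Delta_\varphi\ge d_{\rm EMD}\cdot a(d_{\rm EMD})$ on all distinct pairs if and only if $\int_0^1a(s)^2\,ds/s<\infty$.

Width $4nd+1$ therefore gives a worst-case exponent below $3/2$, and the exponent tends to $1$ at rate $1/m$. The modulus $s/\log^p(4/s)$ is never attainable at finite width. At infinite width, it is attainable exactly when $p>1/2$.

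## 4 Conclusion and Discussion

We determined the order of the smallest Lipschitz bound under which sum and mean aggregation remain universal, as well as the order of the optimal excess Hölder exponent. At sufficient width, the failure of the bi-Lipschitz property costs only $\sqrt{\log(1/\varepsilon)}$ as a function of the accuracy. Encoders whose frequencies are spread evenly on a logarithmic scale attain this rate.

Some gaps remain. At finite width, our bounds differ in the constant of the exponent and by a factor of up to $\sqrt\kappa$. The bounds on $\alpha_m-1$ differ asymptotically by the factor $n/\lfloor n/2\rfloor$. All results use the Euclidean norm on the latent space. We do not bound the size of the decoder, and only the encoder of Proposition 3.2 is shown to be a small neural network.

## Appendix A: Related Work

The width needed for injective sum aggregation was studied by Zaheer et al. (2017), Wagstaff et al. (2019) and Amir et al. (2023). The closest work on its stability is the impossibility theorem of Amir et al. (2023) and the analysis in expectation of Davidson and Dym (2025). Hong et al. (2026) construct universal Deep Sets with prescribed Lipschitz regularity of the approximating function, which is a different quantity from the product in Definition 2.1. For sorting-based embeddings and the 2-Wasserstein distance, Dym et al. (2025) prove distortion bounds between orders $\sqrt n$ and $n^2$.

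Multiscale linear embeddings of EMD into $\ell_1$ go back to Charikar (2002) and Indyk and Thaper (2003). Andoni et al. (2008) treat high dimensions, and Indyk and Price (2011) study sparse recovery under EMD. Vayer and Gribonval (2023) study Hölder comparisons between Wasserstein distances and kernel norms. Our upper bound also telescopes over scales. Its new ingredient is a potential that keeps the total cost of all scales proportional to the number of points.

Several other techniques are adapted from earlier work. Random Fourier features are due to Rahimi and Recht (2007). Combining random projection with Lipschitz extension is due to Johnson and Lindenstrauss (1984). Khot and Naor (2006) used cosets of codes to prove lower bounds for transportation cost. Square-function estimates for Lipschitz maps are classical (Dorronsoro, 1985), and square-integrability criteria for embeddings appear in Tessera (2011). The upper bound on $\alpha_m$ follows the method of Hunt and Kaloshin (1999). Carrière and Bauer (2019) use packing to rule out finite-dimensional bi-Lipschitz embeddings of persistence diagrams.

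## Appendix B: Proofs

We use the following standard facts. For (F2) and (F3), see Vershynin (2018).

- **(F1)** A Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^m$ extends with the same constant (Kirszbraun). So does a real-valued Lipschitz function on a subset of a metric space (McShane).
- **(F2)** Let $\mathbf A$ have $m$ rows and independent $N(0,1/m)$ entries. For a unit vector $v$, we have $\mathbb P(\|\mathbf Av\|\ge1+s)\le e^{-ms^2/2}$ and $\mathbb P(\|\mathbf Av\|\le q)\le(\sqrt e\,q)^m$. If $\mathbf A$ has $d$ columns and $m\ge Cd$, its singular values lie in $[1/2,2]$ with probability at least $0.9$.
- **(F3)** A ball of radius $a$ in $\mathbb R^m$ has a $\delta$-net of size at most $(1+2a/\delta)^m$. It contains at least $(a/\delta)^m$ points at pairwise distance at least $\delta$.
- **(F4)** The mean of $M$ independent copies of a variable $W\ge0$ is at most $\mathbb EW/2$ with probability at most $\exp(-M(\mathbb EW)^2/(8\mathbb EW^2))$ (Maurer, 2003).

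### B.1 Proof of Proposition 2.3

(1) Define $\rho(v)=\inf_Y\{f(Y)+\Lambda\|v-F_\varphi(Y)\|\}$, which is $\Lambda$-Lipschitz. Taking $Y=X$ gives $\rho(F_\varphi(X))\le f(X)$. For every $Y$, faithfulness gives

$$f(Y)+\Lambda\Delta_\varphi(X,Y)\ge f(Y)+d_{\rm EMD}(X,Y)-\varepsilon\ge f(X)-\varepsilon.$$

(2) Let $n'=\lfloor n/2\rfloor$, $b=n'/(4n)\ge1/12$ and $\iota_\pm(x)=(x\pm3e_1)/4$. For $X,Z\in\mathcal S_{n'}$, let $J(X,Z)=\iota_-X\uplus\iota_+Z$, with the origin added if $n$ is odd.

The regions $\iota_-\mathbb B$, $\iota_+\mathbb B$ and $\{0\}$ have diameter at most $1/2$ and mutual distance at least $1/2$. Points that are matched across regions can therefore be rematched within regions at no extra cost. Hence

$$d_{\rm EMD}\big(J(X,Z),J(X',Z')\big)=b\,\big(d_{\rm EMD}(X,X')+d_{\rm EMD}(Z,Z')\big).$$

It follows that $f^*(J(X,Z))=b\,d_{\rm EMD}(X,Z)$ is 1-Lipschitz. We extend it to $\mathcal S_n$ by (F1).

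Given an approximating network, rescale it so that $\mathrm{Lip}(\varphi)\le1$ and $\mathrm{Lip}(\rho)\le\Lambda$. The encoder $\varphi'=4\varphi\circ\iota_-$ is 1-Lipschitz. Comparing the outputs at $J(X,Z)$ and $J(Z,Z)$ gives

$$b\,d_{\rm EMD}(X,Z)\le2\varepsilon+\Lambda b\,\Delta_{\varphi'}(X,Z).$$

Dividing by $b$ completes the proof. ∎

### B.2 Proof of Theorem 3.1

#### B.2.1 A multiscale Hilbert norm controls EMD

We work in an auxiliary dimension $j$. Let $g(z)=\prod_{i=1}^j\cos^2(\pi z_i/2)$ on $[-1,1]^j$ and $g=0$ elsewhere. This is a probability density. For every unit vector $u$, we have $\int(\partial_u\sqrt g)^2=\pi^2/4$, since the mixed terms vanish by symmetry.

Let $p$ be the density of $\sum_{i\ge0}2^{-i}\zeta_i$, where the $\zeta_i$ are independent with density $g$. Convolving two densities with the same probability measure does not increase their Hellinger distance. Therefore

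$$\big\|\sqrt{p(\cdot-x)}-\sqrt{p(\cdot-y)}\big\|_{L^2}\le\tfrac\pi2\|x-y\|.\tag{3}$$

Write $p_\sigma(z)=\sigma^{-j}p(z/\sigma)$, and define $g_\sigma$ likewise. Then $p_{2\sigma}=g_{2\sigma}*p_\sigma$. The densities $g_\sigma$ and $p_\sigma$ are supported within distance $\sqrt j\sigma$ and $2\sqrt j\sigma$ of the origin, respectively.

For $a,\lambda>0$, let $\theta_a(\lambda)=(1-\lambda/a)_+$, and let $\theta_0=0$. Direct integration gives $\int\theta_a=a/2$, $\int\theta_a^2=a/3$ and $\int(\partial_a\theta_a)^2=1/(3a)$. The last identity yields $\|\theta_a-\theta_b\|_{L^2}\le\frac2{\sqrt3}|\sqrt a-\sqrt b|$. Define

$$\psi_\sigma(x)(z,\lambda)=\sigma\,\theta_{p_\sigma(z-x)}(\lambda),\qquad\psi_\sigma(x)\in L^2(\mathbb R^j\times(0,\infty)).$$

By (3), $\mathrm{Lip}(\psi_\sigma)\le\pi/\sqrt3<2$.

**Lemma B.1.** Let $\sigma_k=2^{-k}\sigma_0$ with $1\le\sqrt j\sigma_0\le2$. Let $X,Y$ be $n$-point multisets in the ball of radius $2$ about the origin of $\mathbb R^j$. For every $K\ge0$,

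$$d_{\rm EMD}(X,Y)\le50\sqrt{nj}\,\Big(\sum_{k=0}^K\Delta_{\psi_{\sigma_k}}(X,Y)^2\Big)^{1/2}+16\cdot2^{-K}.$$

*Proof.* Write $\mu=\mu_{X,Y}=\sum_{x\in P}\mu_x\delta_x$, where $P$ is the set of at most $2n$ points that occur in $X$ or $Y$. Let $D_k=\Delta_{\psi_{\sigma_k}}(X,Y)$. Fix a 1-Lipschitz $f$ on $\mathbb R^j$ with $f(0)=0$. Define

$$\mathbf p_k(z)=\big(p_{\sigma_k}(z-x)\big)_{x\in P},\qquad R_k=\|\mathbf p_k\|,\qquad\mathbf u_k=\mathbf p_k/R_k,$$

where quotients by $R_k$ are zero wherever $R_k=0$. Also define

$$w_k=\sum_x\mu_x[\mathbf p_k]_x,\qquad h_k=\sum_x[\mathbf u_k]_x^2f(x),\qquad I_k=\int h_kw_k,\qquad\Phi_k=\int R_k.$$

Since $R_k\le\sum_x[\mathbf p_k]_x$, we have $\Phi_k\le2n$.

*Step 1: the features control $w_k$.* Every entry of $\mathbf p_k(z)$ is at most $R_k(z)$. Hence

$$w_k(z)=2\int_0^{R_k(z)}\sum_x\mu_x\theta_{p_{\sigma_k}(z-x)}(\lambda)\,d\lambda.$$

Applying Cauchy–Schwarz in $\lambda$ and integrating in $z$ gives

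$$\int w_k^2/R_k\le4D_k^2/\sigma_k^2.\tag{4}$$

*Step 2: the potential $\Phi_k$ measures the change of $\mathbf u_k$.* For $k\ge1$, define the measure $d\nu_k=g_{\sigma_{k-1}}(z'-z)R_k(z)\,dz\,dz'$, which has mass $\Phi_k$. We have $\mathbf p_{k-1}=g_{\sigma_{k-1}}*\mathbf p_k$. In particular, $\mathbf u_k(z)$ and $\mathbf u_{k-1}(z')$ are unit vectors $\nu_k$-almost everywhere. Moreover,

$$\int\langle\mathbf u_k(z),\mathbf u_{k-1}(z')\rangle\,d\nu_k=\int\langle\mathbf p_{k-1}(z'),\mathbf u_{k-1}(z')\rangle\,dz'=\Phi_{k-1}.$$

Consequently,

$$\int\|\mathbf u_k(z)-\mathbf u_{k-1}(z')\|^2\,d\nu_k=2(\Phi_k-\Phi_{k-1}).\tag{5}$$

*Step 3: consecutive scales.* Write $\mathbf u=\mathbf u_k(z)$ and $\mathbf u'=\mathbf u_{k-1}(z')$. For $\nu_k$-almost all $(z,z')$, every $x$ in the support of either vector is within $6\sqrt j\sigma_k$ of $z$. Thus

$$|h_k(z)-h_{k-1}(z')|=\Big|\sum_x[\mathbf u-\mathbf u']_x[\mathbf u+\mathbf u']_x\big(f(x)-f(z)\big)\Big|\le12\sqrt j\sigma_k\|\mathbf u-\mathbf u'\|.$$

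Since $w_{k-1}=g_{\sigma_{k-1}}*w_k$, Cauchy–Schwarz together with (4) and (5) gives

$$|I_k-I_{k-1}|=\Big|\int\big(h_k(z)-h_{k-1}(z')\big)\frac{w_k(z)}{R_k(z)}\,d\nu_k\Big|\le34\sqrt{j(\Phi_k-\Phi_{k-1})}\,D_k.$$

*Step 4: the two ends.* Since $|h_0|\le2$, inequality (4) gives $|I_0|\le4\sqrt{j\Phi_0}\,D_0$. Whenever $p_{\sigma_K}(z-x)>0$, we have $|h_K(z)-f(x)|\le4\sqrt j\sigma_K$. As $\sum_x|\mu_x|\le2$, it follows that $|I_K-\int f\,d\mu|\le16\cdot2^{-K}$.

We sum these estimates and apply Cauchy–Schwarz in $k$. The increments of $\Phi_k$ telescope, so

$$\int f\,d\mu\le34\sqrt{j\Phi_K}\Big(\sum_{k\le K}D_k^2\Big)^{1/2}+16\cdot2^{-K}.$$

The lemma follows from $\Phi_K\le2n$ and (1). ∎

#### B.2.2 A faithful encoder exists in Hilbert space

Let $j=\lceil C\kappa\rceil$, and let $\mathbf G$ be a $j\times d$ matrix with independent $N(0,1/j)$ entries. Fix $X,Y\in\mathcal S_n$. With probability at least $1/2$, the matrix preserves within a factor $2$ all distances among the elements of $X$ and $Y$ and the origin. This follows from (F2), by a union bound if $\kappa=\log_2n$ and by the singular value bound if $\kappa=d$.

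On this event, Lemma B.1 applies to $\mathbf GX$ and $\mathbf GY$. By Markov's inequality, some outcome in the event makes the sum in the lemma at most three times its expectation. Therefore

$$d_{\rm EMD}(X,Y)\le C\sqrt{n\kappa}\,\Big(\sum_{k=0}^K\mathbb E\,\Delta_{\psi_{\sigma_k}}(\mathbf GX,\mathbf GY)^2\Big)^{1/2}+32\cdot2^{-K}.\tag{6}$$

Take $K=\lceil\log_2(32/\varepsilon)\rceil$ and

$$\varphi(x)=\frac1{2\sqrt{K+1}}\big(\psi_{\sigma_k}(\mathbf Gx)\big)_{k=0}^K,$$

viewed as an element of the Hilbert space of square-integrable functions of $\mathbf G$. It is 1-Lipschitz because $\mathbb E\|\mathbf Gv\|^2=\|v\|^2$. By (6), it is $(C\sqrt{n\kappa\log(1/\varepsilon)},\varepsilon)$-faithful.

#### B.2.3 A faithful encoder can be compressed to finite width

**Lemma B.2.** Let $\varphi$ be $(\Lambda,\varepsilon)$-faithful on $\mathcal S_n$, with $\Lambda\ge1$ and $\varepsilon\le1$. For every $m\ge6nd$, there is a $(\Lambda',2\varepsilon)$-faithful encoder of width $m$ with $\Lambda'\le4\Lambda(49\Lambda/\varepsilon)^{6nd/m}$.

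*Proof.* Let $\delta=(\varepsilon/(28\Lambda))^2$, and take a $\delta$-net of $\mathbb B$ with at most $Z=(3/\delta)^d$ points. Apply a matrix $\mathbf A$ as in (F2) to the span of the encoded net points. Set

$$s=\sqrt{2\log(4Z^2)/m},\qquad q=e^{-1/2}(4Z^{2n})^{-1/m}.$$

By two union bounds, each with failure probability at most $1/4$, some $\mathbf A$ has both of the following properties:

- $\mathbf A\varphi$ is $(1+s)$-Lipschitz on the net.
- $\Delta_{\mathbf A\varphi}\ge q\,\Delta_\varphi$ for all pairs of $n$-point multisets of net points.

Since $m\ge12$, we have $1+s\le2Z^{1/m}$ and $1/q\le2Z^{2n/m}$.

Extend $\mathbf A\varphi/(1+s)$ from the net to a 1-Lipschitz map $\varphi'$ by (F1). For multisets of net points, $d_{\rm EMD}\le\Lambda'\Delta_{\varphi'}+\varepsilon$ with $\Lambda'=4\Lambda(3/\delta)^{3nd/m}$. Rounding arbitrary multisets to the net adds an error of at most

$$2\delta+2\Lambda'\delta\le4\Lambda'\delta\le16\Lambda\sqrt{3\delta}\le\varepsilon.$$

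Finally, $3/\delta\le(49\Lambda/\varepsilon)^2$. ∎

Apply Lemma B.2 to the encoder of Section B.2.2 with accuracy $\varepsilon/2$ and sufficiently large $m$. Proposition 2.3(1) then proves Theorem 3.1(1).

#### B.2.4 Every encoder nearly cancels at some scale

For a multiset $A\subset\mathbb R^j$, write $\widehat A(\xi)=\sum_{a\in A}e^{i\langle\xi,a\rangle}$.

**Lemma B.3.** Let $(j,N)=(1,2)$, or let $j\ge40$ be even and $N=2^{j/2}$. There is a random pair $(A,B)$ of $N$-point multisets in $[-1,1]^j$ such that:

1. its law is invariant under changing the sign of any coordinate;
2. every point of $A$ is at distance at least $\sqrt j/3$ from every point of $B$;
3. $\mathbb E|\widehat A(\xi)-\widehat B(\xi)|^2\le CN\min\{1,\|\xi\|^4/j^2\}$ for all $\xi$.

*Proof.* For $j=1$, let $A$ consist of two copies of $0$ and let $B=\{-1,1\}$. Property 3 holds because $(2-2\cos\xi)^2\le\min\{16,\xi^4\}$.

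Otherwise, identify $\mathbb F_2^j$ with $\{-1,1\}^j$. Choose a matrix $\mathbf H\in\mathbb F_2^{j\times j/2}$ and vectors $v,v'\in\mathbb F_2^j$ uniformly and independently. Let $A$ and $B$ consist of the points $\mathbf Hw+v$ and $\mathbf Hw+v'$, respectively, for $w\in\mathbb F_2^{j/2}$. Consider two events:

- $E_1$: no nonzero $S\in\mathbb F_2^j$ of weight less than $j/20$ satisfies $\mathbf H^\top S=0$.
- $E_2$: the Hamming distance from $v+v'$ to the image of $\mathbf H$ is at least $j/20$.

At most $2^{0.29j}$ vectors have weight less than $j/20$, so each event fails with probability at most $2^{-0.21j}$. We condition on $E_1\cap E_2$, which has probability at least $1/2$. Property 1 holds because adding the same vector to $v$ and $v'$ preserves both events. Property 2 follows from $E_2$.

Expand $e^{i\langle\xi,a\rangle}=\prod_l(\cos\xi_l+ia_l\sin\xi_l)=\sum_Sc_S\chi_S(a)$ in Walsh characters. The numbers $|c_S|^2$ form the law of a random set that contains each index $l$ independently with probability $\sin^2\xi_l$. Markov's inequality for $|S|(|S|-1)$ gives

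$$\sum_{|S|\ge j/20}|c_S|^2\le\min\{1,\,800\|\xi\|^4/j^2\}.\tag{7}$$

We also have

$$\widehat A(\xi)-\widehat B(\xi)=N\sum_{S:\,\mathbf H^\top S=0}c_S\big(\chi_S(v)-\chi_S(v')\big).$$

Before conditioning, its mean square over $v,v'$ equals $2N^2\sum|c_S|^2$, summed over the nonzero $S$ with $\mathbf H^\top S=0$. On $E_1$, only sets with $|S|\ge j/20$ occur. Each of them satisfies $\mathbf H^\top S=0$ with probability $1/N$. The conditional mean square is thus at most $4N$ times the left side of (7). ∎

**Lemma B.4.** Let $\varphi:[-\ell,\ell]^j\to H$ be 1-Lipschitz, and let $(A,B)$ be as in Lemma B.3. For $r\le\ell/(2j)$, let $y$ be independent and uniform on $[-\ell+r,\ell-r]^j$, and set

$$U_r=\sum_{a\in A}\varphi(y+ra)-\sum_{b\in B}\varphi(y+rb).$$

Then $\sum_rr^{-2}\,\mathbb E\|U_r\|^2\le CN$, where $r$ ranges over the powers of two that are at most $\ell/(2j)$.

*Proof.* Extend $\varphi$ by reflection to a 1-Lipschitz map with period $4\ell$ in each coordinate. Write its Fourier series as $\sum_\xi\varphi_\xi e^{i\langle\xi,y\rangle}$. Parseval's identity for difference quotients and Fatou's lemma give $\sum_\xi\|\xi\|^2\|\varphi_\xi\|^2\le j$.

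By property 1, averaging $\mathbb E_{A,B}\|U_r\|^2$ over $y\in[-\ell,\ell]^j$ gives the same value as averaging over a full period. The smaller cube occupies a fraction $(1-r/\ell)^j\ge1/2$ of $[-\ell,\ell]^j$. Parseval's identity and property 3 therefore give

$$\mathbb E\|U_r\|^2\le CN\sum_\xi\|\varphi_\xi\|^2\min\{1,r^4\|\xi\|^4/j^2\}.$$

Summing two geometric series shows that $\sum_rr^{-2}\min\{1,r^4\|\xi\|^4/j^2\}\le\frac83\|\xi\|^2/j$, which proves the lemma. ∎

#### B.2.5 Every faithful encoder has a large constant

By Proposition 2.3(2), after adjusting constants, it suffices to prove the following. If $n\ge4$, condition (2) holds and $\varphi$ is $(\Lambda,\varepsilon)$-faithful on $\mathcal S_n$, then $\Lambda\ge c\sqrt{n\kappa L}$, where $L=\log(1/\varepsilon)$.

We first give a construction for any $(j,N)$ from Lemma B.3 with $j\le\kappa$ and any $s\le n$. Let $R=n^{-1/d}/2$ and $\ell=R/(8\sqrt j)$. By (F3), there are points $o_1,\dots,o_s\in\frac12\mathbb B$ at pairwise distance at least $R$. The regions

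$$o_i+\big([-\ell,\ell]^j\times\{w\in\mathbb R^{d-j}:\|w\|\le\ell\}\big)$$

lie in $\mathbb B$ and are at pairwise distance at least $R/2$.

Given $r$, draw $y_i$ uniformly from the $i$-th region with its cube shrunk to $[-\ell+r,\ell-r]^j$. Draw pairs $(A_i,B_i)$ from Lemma B.3, placed in the first $j$ coordinates, and uniform signs $\eta_i$. All choices are independent. Define

$$\omega=\sum_{i=1}^s\eta_i\Big(\sum_{a\in A_i}\delta_{y_i+ra}-\sum_{b\in B_i}\delta_{y_i+rb}\Big),\qquad V=\int\varphi\,d\omega.$$

The signs remove the cross terms in $\mathbb E\|V\|^2$. Applying Lemma B.4 to each $j$-dimensional slice of each region gives $\sum_rr^{-2}\mathbb E\|V\|^2\le CsN$.

By (2), $\sqrt\varepsilon\le\ell/(2j)$, and the interval $[\varepsilon^{3/4},\varepsilon^{1/2}]$ contains at least $cL$ powers of two. One of them satisfies

$$\mathbb E\|V\|^2\le CsNr^2/L,\qquad16\varepsilon\le r\le\sqrt\varepsilon.\tag{8}$$

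Now take $j=1$ if $\kappa<40$, and otherwise take the largest even $j\le\kappa$. Then $j\ge c\kappa$ and $N\le n$. Let $s=\lfloor n/N\rfloor$, so that $n/2\le sN\le n$. Fix an outcome with $\|V\|^2\le Cnr^2/L$.

Let $X$ and $Y$ be the padded multisets of positive and negative atoms of $\omega$. Every positive atom is at distance at least $r\sqrt j/3$ from every negative atom. Using the distance to the negative atoms as a test function in (1) gives $d_{\rm EMD}(X,Y)\ge r\sqrt j/6$. On the other hand, $\Delta_\varphi(X,Y)=\|V\|/n\le Cr/\sqrt{nL}$. Since $\varepsilon\le r/16$, faithfulness implies $\Lambda\ge c\sqrt{njL}\ge c\sqrt{n\kappa L}$. ∎

### B.3 Proof of Proposition 3.2

(1) Let $\mu=\mu_{X,Y}$, let $\widehat\mu(\xi)=\int e^{i\langle\xi,x\rangle}d\mu(x)$, and write $Q=Q_{X,Y}$. The map $\psi_1$ consists of the translates in $z$ of one function. By Plancherel's theorem and a change of scale, there is a measure $\nu$ on $\mathbb R^j$ such that

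$$\Delta_{\psi_\sigma}(\mathbf GX,\mathbf GY)^2=\sigma^2\int|\widehat\mu(\mathbf G^\top\xi/\sigma)|^2\,d\nu(\xi).$$

Its mass is $\|\psi_1(0)\|^2=1/3$. Since $\psi_1$ is 2-Lipschitz, $\int\|\xi\|^2d\nu\le4j$.

The vector $\mathbf G^\top\xi$ has the law of $s\gamma$, where $s=s(\xi)=\|\xi\|/\sqrt j$. In (6), let $K\to\infty$, square both sides, and average over $\sigma_0\in[j^{-1/2},2j^{-1/2}]$ against $d\sigma_0/\sigma_0$. Substituting $t=s/\sigma$ gives

$$d_{\rm EMD}^2\le Cn\kappa\int_0^2\!\!\int\sigma^2Q(s/\sigma)\,d\nu\,\frac{d\sigma}\sigma=Cn\kappa\int_0^\infty Q(t)\Big(\int_{s\le2t}s^2\,d\nu\Big)\frac{dt}{t^3}.$$

The inner integral is at most $4\min\{1,t^2\}$, which proves the claim.

Since $Q\le4$, the part of the integral in the statement beyond $T$ is at most $2/T^2$. With $b=2\sqrt{C_1n\kappa}$, we obtain

$$d_{\rm EMD}^2\le2C_1n\kappa\int_0^TQ(t)\min\{1,t^2\}\frac{dt}{t^3}\qquad\text{whenever }T\ge b/d_{\rm EMD}.\tag{9}$$

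(2) Let $\Lambda_0^2=2C_1n\kappa(\frac12+\log T)$. For a pair at distance $E\ge\varepsilon/2$, put $W_i=|\widehat\mu(t_i\gamma_i)|^2/t_i^2$. Then $\Delta_\varphi^2=\frac1{4M}\sum_iW_i$, and (9) gives $\mathbb EW_i\ge E^2/\Lambda_0^2$.

For an optimal matching $\pi$, we have $\sqrt{W_i}\le\frac1n\sum_l|\langle\gamma_i,x_l-y_{\pi(l)}\rangle|$. Minkowski's inequality then gives $\mathbb EW_i^2\le3E^4$. By (F4), the inequality $E\le3\Lambda_0\Delta_\varphi$ fails with probability at most $\exp(-M/(24\Lambda_0^4))$.

Take a $\delta$-net of $\mathbb B$ with $\delta=\varepsilon/(16\Lambda_0)$. There are at most $(3/\delta)^{2nd}$ pairs of multisets of net points. By the choice of $M$, all of them satisfy $d_{\rm EMD}\le3\Lambda_0\Delta_\varphi+\varepsilon/2$ with probability at least $0.9$.

Also, $\|\varphi(x)-\varphi(y)\|^2\le\frac1{4M}\sum_i\langle\gamma_i,x-y\rangle^2$. By (F2), $\varphi$ is 1-Lipschitz with probability at least $0.9$. On both events, rounding to the net adds an error of at most $2\delta+6\Lambda_0\delta\le\varepsilon/2$. ∎

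### B.4 Proof of Theorem 3.3

(1) Apply Lemma B.2 to the encoder of Section B.2.2 with accuracy $\varepsilon/2$. Its constant satisfies $\Lambda/\varepsilon\le C(n/\varepsilon)^2$, and $6nd/m\le1$. The claim follows from Proposition 2.3(1).

(2) As in Section B.2.5, it suffices to bound $\Lambda$ for a $(\Lambda,\varepsilon)$-faithful encoder of width $m$ with $n\ge4$. Use the construction of that section with $j=1$, $N=2$ and $s=\lfloor n/4\rfloor\ge n/8$. Fix $r$ as in (8), and let $a=Cr\sqrt{n/L}$ be such that $\mathbb E\|V\|^2\le a^2$.

Put $q=6\varepsilon^{ds/(8m)}$. If $q>1$, the claim follows from Section B.2.5, so assume $q\le1$. Let $(\omega',V')$ be an independent copy of $(\omega,V)$.

The ball of radius $2a$ about the origin contains $V$ with probability at least $3/4$. By (F3), it can be partitioned into at most $(5/q)^m$ sets of diameter at most $2qa$. By Cauchy–Schwarz,

$$\mathbb P(\|V-V'\|\le2qa)\ge\tfrac9{16}(q/5)^m>\tfrac12\varepsilon^{ds/8}.$$

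Call an index $i$ *bad* if $\|y_i-y_i'\|<3r$. The region from which $y_i$ is drawn contains a ball of radius $\ell/2$. By (2) and (8), the indices are therefore independently bad with probability at most $(6r/\ell)^d\le(\varepsilon^{1/4}/16)^d$. The probability that at least $s/2$ are bad is at most

$$2^s(\varepsilon^{1/4}/16)^{ds/2}\le\tfrac12\varepsilon^{ds/8}.$$

Hence some outcome has $\|V-V'\|\le2qa$ and fewer than $s/2$ bad indices. The measure $\omega-\omega'$ is a sum of $4s\le n$ positive and $4s$ negative unit atoms. Pad these to obtain $X,Y\in\mathcal S_n$.

The function $x\mapsto\sum_{i\text{ not bad}}\eta_i(r-\|x-y_i\|)_+$ is 1-Lipschitz, because its terms have disjoint supports. Each term integrates to $2r$ against $\omega$ and to $0$ against $\omega'$. Thus $d_{\rm EMD}(X,Y)\ge sr/n\ge r/8$, while $\Delta_\varphi(X,Y)\le2qa/n$. Faithfulness gives

$$\Lambda\ge\frac{rn}{32qa}\ge c\sqrt{nL}\;\varepsilon^{-nd/(64m)}.\qquad∎$$

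### B.5 Proof of Theorem 3.4

In this section, implied constants may depend on $n$, $d$ and $m$.

#### B.5.1 The exponent is at least $1+\lfloor n/2\rfloor d/m$

Let $\varphi$ be 1-Lipschitz of width $m$, let $s=\lfloor n/2\rfloor$, and let $r>0$ be small. Choose $\Omega(r^{-d})$ points of $\frac12\mathbb B$ at pairwise distance at least $3r$. For each $s$-element subset $S$ of these points, put

$$V(S)=\sum_{z\in S}\big(\varphi(z+re_1)-\varphi(z)\big).$$

These $\Omega(r^{-sd})$ vectors lie in a ball of radius $sr$ in $\mathbb R^m$. By (F3), there are $S\ne S'$ with $\|V(S)-V(S')\|=O(r^{1+sd/m})$.

Let $X=(S+re_1)\uplus S'$ and $Y=S\uplus(S'+re_1)$, padded if necessary. Then $\Delta_\varphi(X,Y)=O(r^{1+sd/m})$. For $z\in S\setminus S'$, the test function $-(r-\|\cdot-z\|)_+$ gives $d_{\rm EMD}(X,Y)\ge r/n$. Letting $r\to0$ proves the bound.

#### B.5.2 The exponent is at most $1+nd/(m-2nd)$

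Fix $\alpha>1+nd/(m-2nd)$. For each $k\ge1$, Sections B.2.2 and B.2.3 provide an $(O(\sqrt k),2^{-k})$-faithful encoder $\varphi_k$ of width $O(k)$. We may assume $\varphi_k(0)=0$.

Let the $\mathbf A_k$ be independent standard Gaussian matrices with $m$ rows, and define

$$\varphi=\sum_{k\ge1}k^{-2}\mathbf A_k\varphi_k.$$

Since $\mathbb E\|\mathbf A_k\|=O(\sqrt k)$, the series almost surely converges to a Lipschitz map. Choose $R$ with $\mathbb P(\mathrm{Lip}(\varphi)\le R)\ge1/2$.

Let $\mathcal P_k$ be the set of pairs with $2^{1-k}<d_{\rm EMD}\le2^{2-k}$. These sets cover all distinct pairs. For a pair in $\mathcal P_k$, faithfulness gives $\Delta_{\varphi_k}=\Omega(2^{-k}/\sqrt k)$. Conditioning on all matrices except $\mathbf A_k$ and bounding the Gaussian density, we obtain

$$\mathbb P\big(\Delta_\varphi\le(1+2R)\tau\big)=O\big((k^32^k\tau)^m\big).$$

In every pair of $\mathcal P_k$, optimally matched points are within $n2^{2-k}$ of each other. For $\tau\le2^{-k}$, we can therefore choose $O(\tau^{-nd}(2^{-k}/\tau)^{nd})$ pairs in $\mathcal P_k$ that approximate every pair of $\mathcal P_k$ to within $\tau$ in both components.

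If $\mathrm{Lip}(\varphi)\le R$ and some pair has $\Delta_\varphi<\tau$, then some chosen pair has $\Delta_\varphi\le(1+2R)\tau$. Taking $\tau=\beta2^{-\alpha k}$ with $\beta\le1$ gives

$$\mathbb P\Big(\mathrm{Lip}(\varphi)\le R,\ \inf_{\mathcal P_k}\Delta_\varphi<\beta2^{-\alpha k}\Big)=O\Big(\beta^{m-2nd}\,k^{3m}\,2^{-k[(\alpha-1)(m-2nd)-nd]}\Big).$$

The expression in square brackets is positive. For sufficiently small $\beta$, these probabilities sum over $k$ to less than $1/2$. Some Lipschitz outcome therefore satisfies $\Delta_\varphi\ge\beta4^{-\alpha}d_{\rm EMD}^{\,\alpha}$ on all pairs.

#### B.5.3 Square integrability characterizes the attainable moduli

Suppose that $\int_0^1a(s)^2\,ds/s<\infty$. With $b$ as in (9), the measure

$$d\tau(t)=a(\min\{2,b/t\})^2\min\{1,t^2\}\,\frac{dt}t$$

on $(0,\infty)$ is finite. Define $\varphi(x)(\gamma,t)=(e^{it\langle\gamma,x\rangle}-1)/t$, an element of $L^2(N(0,I_d)\otimes\tau)$. This map is Lipschitz with constant at most $\tau((0,\infty))^{1/2}$.

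For a pair at distance $E>0$, restrict the integral defining $\Delta_\varphi^2$ to $t\le b/E$. Monotonicity of $a$ and (9) give $\Delta_\varphi^2\ge a(E)^2E^2/(2C_1n\kappa)$. Rescaling $\varphi$ yields the required encoder.

Conversely, suppose that such an encoder exists. Apply Lemma B.4 with $j=1$ and $\ell=1$ to the restriction of $\varphi/\mathrm{Lip}(\varphi)$ to a diameter of $\mathbb B$. The padded multisets with elements $y,y$ and $y-r,y+r$ are at distance exactly $2r/n$. Hence $\mathrm{Lip}(\varphi)\|U_r\|\ge2r\,a(2r/n)$ for every $y$.

The lemma gives $\sum_ra(2r/n)^2<\infty$, summed over the powers of two $r\le1/2$. Since $a$ is nondecreasing, this implies $\int_0^1a(s)^2\,ds/s<\infty$. ∎
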